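# Causal Abstractions from Observational Data Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction replaces high-dimensional variables by a few high-level states. The standard theory of inference through an abstraction starts from a known causal diagram and a known abstraction function. It reaches only the queries that do-calculus identifies at the high level. We show that the low-level detail discarded by the abstraction can supply what is missing. We consider discrete structural causal models whose hidden confounders have few states compared with the observed variables. The confounders may overlap arbitrarily, and the mechanisms have no prescribed functional form. Suppose the diagram is *bow-free*, meaning that no variable shares a confounder with one of its parents. Then, for almost every such model, the observational distribution determines the fully oriented diagram, the confounders, the abstraction, and every interventional distribution. Once the directed edges are known, the effects are computed by linear algebra, including effects that do-calculus cannot identify. Bow-freeness cannot be dropped. For diagrams with bows and pairwise confounders, we give a complete identification criterion when mechanisms read only the high-level states of their parents.

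## 1 Introduction

Scientific explanations are usually much coarser than the measurements behind them. A physician records a full lipid panel but reasons about high and low cholesterol. A climatologist records a temperature field but reasons about El Niño. The theory of causal abstractions describes when such coarse variables support causal reasoning of their own (Chalupka et al. 2015; Rubenstein et al. 2017; Beckers and Halpern 2019).

Learning a coarse causal model is harder than defining one. A structural causal model (SCM) induces observational, interventional and counterfactual distributions. These are the layers $\mathcal L_1,\mathcal L_2,\mathcal L_3$ of the Pearl Causal Hierarchy. Without assumptions, a lower layer almost never determines a higher one (Bareinboim et al. 2022).

Xia and Bareinboim (2024) developed a framework for inference across both layers and granularities. Their abstraction function $\tau$ merges low-level values into classes, subject to an *abstract invariance condition* (AIC). Three of their results mark its limits.

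1. Matching the observational data does not suffice to match interventions (their Prop. 4), so they assume a cluster causal diagram (C-DAG).
2. Without knowledge of the mechanisms, no values can safely be merged (their Prop. 5), so a compressive $\tau$ must come from prior knowledge.
3. Given both, a query is identifiable exactly when it is classically identifiable at the high level (their Thm. 1). The low-level detail adds nothing.

These results allow hidden confounders of unlimited complexity. Abstractions, however, are meant for systems whose measurements are much richer than the causal factors behind them. We apply the same view to the confounders and assume that they have few states compared with the low-level domains. Our main result is that, for almost every bow-free model of this kind, all three limits disappear. **The observational distribution alone determines the C-DAG, the abstraction $\tau$, and all of $\mathcal L_2$.**

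As an example, suppose diet $X$ affects a lipid profile $A$, while $A$ and a blood pressure profile $W$ affect heart disease $Y$. A hidden income bracket confounds $X$ and $W$, and a hidden genotype confounds $W$ and $A$:

$$X\to A\to Y\leftarrow W,\qquad X\leftrightarrow W\leftrightarrow A. \tag{1}$$

Do-calculus cannot identify $P(y\mid do(x))$, even with the diagram in hand. Suppose now that both confounders are binary, and that each variable has at least two classes with at least nine values in each. Then the effect is identified in almost every model, and the analyst need not know the diagram, the classes or the confounders.

Our contributions are as follows. Sec. 2 defines the models. Sec. 3 gives an algorithm that identifies all effects in bow-free diagrams (Thm. 1), together with an exact criterion for diagrams with bows (Thm. 2). Sec. 4 shows that the diagram and the abstraction are themselves identified (Thm. 3). Thms. 1 and 3 are counterparts, for arbitrary probability tables, of the theorems of Brito and Pearl (2002) and Wang and Drton (2023) on linear models. App. A contains the proofs, and App. B discusses earlier work.

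### 1.1 Preliminaries

We take the grouping of low-level variables into clusters as given and treat each cluster as one variable. The observed variables are $V_1,\dots,V_n$, with finite domains $D_i$. In a DAG $G$ on $[n]$, $\mathrm{pa}(i)$ is the set of parents of $i$, and $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. A *constructive abstraction* is a tuple $\tau$ of surjections $\tau_i:D_i\to T_i$. The fibers of $\tau_i$ are its *classes*.

**Definition 1 (Abstract Invariance Condition; Xia and Bareinboim 2024, Def. 8).** An SCM with mechanisms $f_i$ satisfies the *AIC* if, for every value of the exogenous variables, $\tau_i\circ f_i$ depends on $v_{\mathrm{pa}(i)}$ only through $\tau(v_{\mathrm{pa}(i)})$. We say that it satisfies the *strong AIC* if the same holds for $f_i$ itself. ■

Under the AIC, the variables $\tau_i(V_i)$ follow an SCM of their own. Its distributions are the images under $\tau$ of the low-level ones, so it is enough to identify low-level queries.

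## 2 Abstractions with Finite-State Confounders

We first list the qualitative features of a model. All of them will turn out to be learnable.

**Definition 2 (Structure).** A *structure* $S=(G,\mathcal E,K,\tau)$ consists of:

- a DAG $G$ on $[n]$;
- a family $\mathcal E$ of distinct subsets of $[n]$, each of size at least two;
- an integer $K_e\ge2$ for each $e\in\mathcal E$;
- a constructive abstraction $\tau$.

Let $E(i)=\{e\in\mathcal E:i\in e\}$. An SCM *has structure* $S$ if it satisfies the AIC and
$$V_i\leftarrow f_i(V_{\mathrm{pa}(i)},U_{E(i)},N_i).$$
Here the confounder $U_e$ has $K_e$ states, the private noise $N_i$ is unrestricted, and all $U_e$ and $N_i$ are mutually independent. ■

In words, $e$ is the set of children of $U_e$. The C-DAG of $S$ (Anand et al. 2023) is $G$ with an edge $i\leftrightarrow j$ whenever $i,j\in e$ for some $e$. A *bow* is an edge $i\to j$ with $i\leftrightarrow j$. We measure the confounding at $i$ by
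$$K(i)=\prod_{e\in E(i)}K_e,\qquad \kappa(i)=\prod_{e\in E(i)}(K_e+1).$$
Finiteness by itself is no restriction when the $K_e$ may be large (Zhang et al. 2022). Our assumption will be that these local quantities are small compared with the observed domains.

The *parameter* $\theta$ of an SCM consists of the laws $\gamma_e$ of the confounders and the kernels $p_i(v_i\mid v_{\mathrm{pa}(i)},u_{E(i)})$. Let $\Theta(S)$ be the set of parameters for which the mass that $p_i$ gives each class depends on the parents only through $\tau$. These are exactly the parameters of SCMs with structure $S$: to realize one, draw the class first and then the value within it. The strong AIC gives the subset $\Theta^{s}(S)$ on which all of $p_i$ depends on the parents only through $\tau$.

Both sets are polytopes. "Almost every" refers to Lebesgue measure on the polytope in question. When $\tau$ is the identity, the kernels are unrestricted.

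**Definition 3 (Generic Identification).** Let $\Theta$ be $\Theta(S)$ or $\Theta^s(S)$, and let $P_\theta$ denote the observational distribution. A query is *generically identifiable* in $\Theta$ if, for almost every $\theta$, it takes the same value at all $\theta'\in\Theta$ with $P_{\theta'}=P_\theta$. ■

Only the true model is required to be generic. The competitor $\theta'$ is arbitrary. All the queries we consider are read off one object.

**Definition 4 (Split Distribution).** For $v,s\in\prod_iD_i$, let
$$F_\theta(v;s)=\sum_u\gamma(u)\prod_{i}p_i(v_i\mid s_{\mathrm{pa}(i)},u_{E(i)}),\qquad \gamma(u)=\prod_e\gamma_e(u_e).\quad ■$$

This is the law of the outputs when all mechanisms read their inputs from $s$ (Richardson and Robins 2013). To obtain $P(v_{[n]\setminus\mathbf X}\mid do(\mathbf x))$, set $s=(\mathbf x,v_{[n]\setminus \mathbf X})$ and sum over $v_{\mathbf X}$. For a single treatment, omitting the sum gives the effect of treatment on the treated.

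Write $(\operatorname{diag}H)(v)=H(v;v)$. Then $P_\theta=\operatorname{diag}F_\theta$, so the task is to complete $F_\theta$ from its diagonal.

## 3 Inferences Beyond the Do-Calculus

### 3.1 Bow-Free Diagrams

Number the vertices in a topological order. Let $F_m$ be the split distribution of $V_1,\dots,V_m$, which does not depend on $s_m$. We recover $F_m$ from $F_{m-1}$.

The idea is that conditioning on a confounder of $V_m$ can be simulated by a linear operation on one of its earlier children. A *$j$-local operator* is a map
$$(MH)(v;s)=\sum_{v_j'}M(v_j,v_j';s_{\mathrm{pa}(j)})\,H(v_j',v_{-j};s)$$
with real coefficients. The right operators turn out to be the solutions of a linear system built from observable quantities.

**Algorithm 1 (SplitID).** *Input:* the DAG $G$ and the distribution $P$. *Output:* $F_n$.

Set $F_0=1$. For $m=1,\dots,n$, let $Z=\mathrm{pa}(m)$, let $v,s$ range over $D_1\times\dots\times D_{m-1}$, and do the following.

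1. Set $\mathcal R\leftarrow\operatorname{span}_{z,y}\{v\mapsto\mathbf 1[v_Z=z]\,P(v,V_m=y)\}$.
2. Set $\mathcal S\leftarrow\operatorname{span}_z\{(v;s)\mapsto\mathbf 1[s_Z=z]\,F_{m-1}(v;s)\}$.
3. For each $j<m$ with $j\notin Z$, in increasing order:
   - find the space $\mathcal A$ of $j$-local operators $M$ with $\operatorname{diag}(MH)\in\mathcal R$ for all $H\in\mathcal S$;
   - set $\mathcal S\leftarrow\operatorname{span}\{MH:M\in\mathcal A,\ H\in\mathcal S\}$.
4. For each $y$, let $F_m(\cdot,y;\cdot)$ be the unique $H\in\mathcal S$ with $\operatorname{diag}H=P(\cdot,V_m=y)$. Return FAIL if there is none or more than one.

**Theorem 1 (Bow-Free Identification).** *Let $S$ be bow-free with $|D_i|\ge\kappa(i)$ for all $i$, and let $\Theta$ be $\Theta(S)$ or $\Theta^s(S)$. For almost every $\theta\in\Theta$, Alg. 1 returns $F_\theta$ on input $(G,P_\theta)$. Moreover, $F_\theta$ is generically identifiable in $\Theta$, and almost everywhere it equals a fixed rational function of $P_\theta$.* ■

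The algorithm is not told $\mathcal E$, $K$ or $\tau$. Its number of arithmetic operations is polynomial in the size of the table $P$. Since $\tau$ may be the identity, the theorem also applies to discrete causal models with no abstraction at all.

Classically, the effect of $X$ on all other variables is identifiable exactly when no bidirected *path* joins $X$ to one of its children (Tian and Pearl 2002). Thm. 1 allows arbitrary such paths, provided the diagram has no bow.

**Example 1.** In diagram (1), the sets $\{X,W,A\}$ and $\{W,A\}$ form a hedge, so $P(y\mid do(x))$ is not classically identifiable (Shpitser and Pearl 2006). The diagram is bow-free. With binary confounders, Thm. 1 applies as soon as $|D_X|,|D_A|\ge3$ and $|D_W|\ge9$. If the high-level variables are binary, these bounds hold only before $\tau$ is applied. ■

### 3.2 Diagrams with Bows

Under the strong AIC, the detail inside a class has no effect downstream, so each variable carries a proxy for its own confounders. Most bows then become harmless.

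**Theorem 2 (Bow Criterion).** *Let every $e\in\mathcal E$ have two elements. Let $\mathbf X,\mathbf Y$ be disjoint nonempty vertex sets. Let $\mathbf A$ be the set of ancestors of $\mathbf Y$, including $\mathbf Y$, in the graph obtained by deleting $\mathbf X$ from $G$.*

*(a) Suppose there is no bow $i\to k$ with $i\in\mathbf X$ and $k\in\mathbf A$. If every class of every $\tau_j$ has at least $K(j)$ elements, then $P(\mathbf y\mid do(\mathbf x))$ is generically identifiable in $\Theta^s(S)$.*

*(b) Suppose such a bow exists, all $|T_j|\ge2$, and*
$$|T_i|>\frac{K(i)}{K_{\{i,k\}}}\prod_{j\in\mathrm{pa}(i)}|T_j|.$$
*Then almost every $\theta$ in $\Theta(S)$, or in $\Theta^s(S)$, has a competitor in the same family with the same observational distribution and a different $P(\tau(\mathbf Y)\mid do(\mathbf x))$ for some $\mathbf x$. This holds however large the classes are.* ■

In words, under the strong AIC the hedge criterion is replaced by a check on the edges leaving $\mathbf X$. Among criteria that depend only on the diagram, this one is exact. Part (b) also shows that Thm. 1 is sharp, since any C-DAG can be realized with one confounder per bidirected edge.

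**Corollary 1 (Dichotomy).** *A C-DAG is bow-free if and only if all interventional distributions are generically identifiable in $\Theta(S)$ for every structure $S$ that induces it and has $|D_i|\ge\kappa(i)$ for all $i$.* ■

**Example 2.** Consider $W\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$. The effect of $X$ on $Y$ has a hedge, and the diagram has a bow. The bow does not leave $X$, so Thm. 2(a) identifies the effect. ■

Merging values within classes preserves the strong AIC. Hence, for high-level queries, Thm. 2(a) needs only $\lceil\log_2K(i)\rceil$ bits of $V_i$ beyond $\tau_i(V_i)$, whatever the dimension of $V_i$.

## 4 Learning the Diagram and the Abstraction

We now stop treating the structure as known.

**Definition 5 (Rich Structure).** A structure is *rich* if every $\tau_i$ has at least two classes, and every class has at least $\kappa=\max\{2,\kappa(1),\dots,\kappa(n)\}$ elements. ■

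Richness says that the abstraction retains something and discards enough. For fixed domains there are finitely many rich structures, up to the names of the classes. The value of $\kappa$ need not be known.

**Theorem 3 (Identification from Observational Data Alone).** *Fix the domains $D_i$. For each rich bow-free structure $S$ there is a null set $\mathcal N(S)\subset\Theta(S)$ with the following property. Let $S,S'$ be rich and bow-free, let $\theta\in\Theta(S)\setminus\mathcal N(S)$ and $\theta'\in\Theta(S')\setminus\mathcal N(S')$, and suppose $P_\theta=P_{\theta'}$. Then:*

1. *$G=G'$;*
2. *$\mathcal E=\mathcal E'$ and $K=K'$;*
3. *$\tau_i$ and $\tau_i'$ have the same classes at every vertex incident to an edge of $G$;*
4. *$F_\theta=F_{\theta'}$, so the two models agree on all of $\mathcal L_2$.* ■

The restriction in item 3 is unavoidable, because at a vertex with no directed edges every $\tau_i$ satisfies the AIC. The null sets play the role of faithfulness: a larger structure may imitate a smaller one, but only at exceptional parameters.

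The theorem uses the ordinary AIC, under which low-level detail may propagate along every edge. Conditional independences alone would leave many edges unoriented. The orientation comes from the abstraction. The class of an effect ignores the detail of its cause, while the reverse statement generically fails.

The proof also gives an estimator. Let $\mathcal V(S)$ be the common zero set of all polynomials in $P$ that vanish on $\{P_\theta:\theta\in\Theta(S)\}$.

**Corollary 2 (Estimation).** *Let $\hat P$ be the empirical distribution of $N$ independent samples. Among the rich bow-free structures with $\operatorname{dist}(\hat P,\mathcal V(S))\le N^{-1/4}$, select one whose $\mathcal V(S)$ is minimal under inclusion. Estimate $F$ by evaluating its rational function from Thm. 1 at $\hat P$. For almost every parameter of every rich bow-free structure, the selection is almost surely correct for all large $N$, in the sense of items 1–3 above. The estimate of $F$ has error $O_P(N^{-1/2})$.* ■

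## 5 Conclusions

When confounders have few states and observations have many, the detail that an abstraction discards carries causal information. The table compares what each result takes as given.

| Result | Diagram | $\tau$ | Confounders | Identified |
|---|---|---|---|---|
| Xia and Bareinboim, Thm. 1 | given | given | unrestricted | what do-calculus identifies |
| Thm. 1 | directed edges given | not needed | few states, bow-free | all of $\mathcal L_2$ |
| Thm. 2 | given | given, strong AIC | few states, pairwise | effects passing the bow criterion |
| Thm. 3 | unknown | unknown | few states, bow-free | diagram, confounders, $\tau$, all of $\mathcal L_2$ |

These are identification results that hold almost everywhere. We give no uniform finite-sample bound, and the search in Cor. 2 is not efficient. The whole of $\mathcal L_3$ is not identified, since $\theta$ does not fix how the private noise couples different worlds. An exact criterion for individual queries under the ordinary AIC remains open.

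## A Proofs

We use one elementary fact throughout.

**Fact 1.** A polynomial that is nonzero at some point of a polytope is nonzero at almost every point of it. Hence a matrix with polynomial entries attains its maximal rank almost everywhere. ■

### A.1 Proof of Theorem 1

Fix $m$. Let $Z=\mathrm{pa}(m)$, and let $v,s$ range over the values of the variables before $m$. Put
$$B=\{e\in E(m):\min e<m\},\qquad B_j=\{e\in B:\min e\le j\}.$$
Then $B_0=\emptyset$, $B_{m-1}=B$, and $B_j=B_{j-1}\cup(E(j)\cap B)$. For a function $c(s,u)$, define
$$[c](v;s)=\sum_u c(s,u)\,\gamma(u)\prod_{i<m}p_i(v_i\mid s_{\mathrm{pa}(i)},u_{E(i)}).$$
Let $\mathcal S_j$ be the space of all $[c]$ with $c$ a function of $(s_Z,u_{B_j})$. Let $\bar p_m$ be $p_m$ averaged over the confounders in $E(m)\setminus B$. Then
$$F_{m-1}=[1],\qquad F_m(\cdot,y;\cdot)=[\bar p_m(y\mid s_Z,u_B)]\in\mathcal S_{m-1}.\tag{2}$$

Now fix $j<m$ with $j\notin Z$. Split $E(j)$ into the set $I$ of confounders with another child before $m$, and the set $O$ of the remaining ones. Note that $O\cap B_{j-1}=\emptyset$. Let $\bar p_j(v_j\mid s_{\mathrm{pa}(j)},u_I)$ be $p_j$ averaged over $u_O$.

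For a function $\alpha(v_j,s_{\mathrm{pa}(j)},u_I)$, let $[c]_\alpha$ denote $[c]$ with the factor $p_j$ replaced by $\alpha$. For each value $w$ of $u_{B_{j-1}}$, let $\mathbf 1_w$ be its indicator. Consider the homogeneous linear system
$$\operatorname{diag}[\mathbf 1_w]_\alpha=\operatorname{diag}[c_w]\quad\text{for all }w,\tag{3}$$
in the unknown functions $\alpha$ and $c_w(s_Z,u_B)$. Its coefficients are polynomials in $\theta$.

For every $\theta$, each function $g(s_{\mathrm{pa}(j)\cap Z},u_{E(j)\cap B})$ gives a solution
$$\alpha_g=\sum_{u_O}\gamma(u_O)\,g\,p_j,\qquad c_w=\mathbf 1_w\,g.\tag{4}$$
Since $\sum_wc_w=g$, these solutions form a space whose dimension does not depend on $\theta$.

Call $\theta$ *regular* if the following conditions hold.

- **(R1)** For all $i$ and $s_{\mathrm{pa}(i)}$, the $|D_i|\times K(i)$ matrix $p_i(\cdot\mid s_{\mathrm{pa}(i)},\cdot)$ has independent columns.
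- **(R2)** For all $m$, the map $c(s_Z,u_B)\mapsto\operatorname{diag}[c]$ is injective.
- **(R3)** For all $m$ and $j$ as above, system (3) has no solutions other than (4).

**Lemma 1.** *If $S$ is bow-free and $\theta$ is regular, then Alg. 1 returns $F_\theta$.*

*Proof.* Assume $F_{m-1}$ has been computed correctly. By (R1), the averaged kernels $\bar p_m$ and $\bar p_j$ also have independent columns. In particular, for each $z$, the rows of $\bar p_m$ span all functions of $u_B$. By (2), line 1 therefore gives $\mathcal R=\operatorname{diag}\mathcal S_{m-1}$. Line 2 gives $\mathcal S=\mathcal S_0$.

We show that $\mathcal S=\mathcal S_j$ once vertex $j$ has been passed. If $j\in Z$, bow-freeness gives $B_j=B_{j-1}$, and there is nothing to prove.

Let $j\notin Z$. For $[c]\in\mathcal S_{j-1}$ and a $j$-local $M$, we have $M[c]=[c]_\alpha$ with $\alpha=M\bar p_j$. Every $\alpha$ arises in this way, because $\bar p_j$ has independent columns. The space $\mathcal R$ is closed under multiplication by functions of $v_Z$. Hence $M\in\mathcal A$ exactly when $\alpha$ extends to a solution of (3).

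By (R3), this means $\alpha=\alpha_g$ for some $g$, and then $M[c]=[cg]$. The products $cg$ span the functions of $(s_Z,u_{B_j})$, so the new $\mathcal S$ is $\mathcal S_j$.

At line 4 we thus have $\mathcal S=\mathcal S_{m-1}$. By (2) and (R2), $F_m(\cdot,y;\cdot)$ is its unique element with the prescribed diagonal. ■

**Lemma 2.** *Under the hypotheses of Thm. 1, $\Theta^s(S)$ contains a regular point.*

*Proof.* For $u\in\{1,\dots,K_e\}$ and $\xi\in\{0,\dots,K_e\}$, let
$$q_e(\xi\mid u)=\frac{1+\mathbf 1[\xi=u]}{K_e+2}.$$
The $K_e+1$ vectors $q_e(\xi\mid\cdot)$ are positive and span $\mathbb R^{K_e}$. Up to scale they satisfy one linear relation, and all its coefficients are nonzero.

Since $|D_i|\ge\kappa(i)$, there is a surjection $\xi_i=(\xi_i^e)_{e\in E(i)}$ from $D_i$ onto $\prod_{e\in E(i)}\{0,\dots,K_e\}$. Take every $\gamma_e$ uniform, and set
$$p_i(v_i\mid s_{\mathrm{pa}(i)},u)=\frac{\prod_{e\in E(i)}q_e(\xi_i^e(v_i)\mid u_e)}{|\xi_i^{-1}(\xi_i(v_i))|}.$$
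These kernels ignore the parents, so this point lies in $\Theta^s(S)$. It satisfies (R1).

Fix $m$. Given $v$, the confounders are independent, with posteriors
$$\pi_e(u_e\mid v)=\frac{\gamma_e(u_e)}{\nu_e(v)}\prod_{i\in e,\ i<m}q_e(\xi_i^e(v_i)\mid u_e),$$
where $\nu_e(v)>0$ is the normalizing constant. We record two properties.

**(P1)** *Let $C$ be a set of confounders, and choose a child $k(e)<m$ of each $e\in C$. Fix the other variables. If $\mathbb E[h(U_C)\mid v]=0$ for all values of the chosen children, then $h=0$.*

Indeed, the coordinates $\xi^e_{k(e)}$ can be varied separately. As each one varies, $\pi_e$ runs through a spanning set of $\mathbb R^{K_e}$.

**(P2)** *For $C\subseteq E(a)$, let $\Lambda_a(C)$ be the span, over $u_C$, of the functions $v_a\mapsto\prod_{e\in C}q_e(\xi_a^e(v_a)\mid u_e)$. If a function $b(v_a)$ satisfies $b\,\Lambda_a(C)\subseteq\Lambda_a(C)$, then $b$ is constant.*

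Indeed, the inclusion gives one linear map for which each vector $\bigotimes_{e\in C}q_e(\xi_a^e(v_a)\mid\cdot)$ is an eigenvector with eigenvalue $b(v_a)$. Varying one factor gives $K_e+1$ eigenvectors with a unique linear relation, all of whose coefficients are nonzero. Applying the map to this relation shows that their eigenvalues coincide. Changing one factor at a time proves (P2).

By bow-freeness, $\min e\notin Z$ for $e\in B$. So (P1), with $k(e)=\min e$, gives (R2).

For (R3), take a solution of (3) and put $\beta=\alpha/\bar p_j$. Dividing by $P(v)$ turns (3) into
$$\mathbb E\big[\beta(v_j,v_{\mathrm{pa}(j)},U_I)\,\mathbf 1_w(U)\mid v\big]=\mathbb E\big[c_w(v_Z,U_B)\mid v\big].\tag{5}$$
Let $c=\sum_wc_w$. Summing (5) over $w$ gives
$$b(v):=\mathbb E[\beta\mid v]=\mathbb E[c\mid v].\tag{6}$$

*Step 1: $\beta$ does not depend on $v_a$ for $a\in\mathrm{pa}(j)\setminus Z$.* Let $C=E(a)\cap B$. Since $a<j$, we have $C\subseteq B_{j-1}$. By bow-freeness, $E(a)\cap I=\emptyset$.

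Sum (5) over all $w$ with a given $w_C$. The left side becomes $b(v)\prod_{e\in C}\pi_e(w_e\mid v)$. Fix all variables except $v_a$, and multiply by $\prod_{e\in C}\nu_e$. The left side is now $b$ times a positive multiple of the generator of $\Lambda_a(C)$ indexed by $w_C$. The right side lies in $\Lambda_a(C)$, because $a\notin Z$. By (P2), $b$ does not depend on $v_a$.

Neither do the posteriors $\pi_e$ with $e\in I$. Each $e\in I$ has a child $k(e)\neq j$ before $m$, and $k(e)\notin\mathrm{pa}(j)$ by bow-freeness. Applying (P1) to the difference of $\beta$ at two values of $v_a$ proves the claim.

*Step 2: $c$ does not depend on $v_k$ for $k\in Z\setminus\mathrm{pa}(j)$.* Let $C=E(k)\cap E(j)\subseteq I$. By bow-freeness, $E(k)\cap B=\emptyset$.

View all quantities as functions of $v_k$, with the other variables fixed. The first expression for $b$ in (6) shows that $b\prod_{e\in C}\nu_e\in\Lambda_k(C)$.

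Now change $v_j$ so that, among the coordinates of $\xi_j$, only those indexed by $C$ change. The second expression in (6) shows that $b$ stays the same, since $C\cap B=\emptyset$ and $j\notin Z$. Meanwhile, the functions $\prod_{e\in C}\nu_e$ run through a spanning set of $\Lambda_k(C)$. By (P2), $b$ does not depend on $v_k$.

Neither do the posteriors $\pi_e$ with $e\in B$. Applying (P1), with $k(e)=\min e\notin Z$, to the difference of $c$ at two values of $v_k$ proves the claim.

*Step 3: the solution has the form (4).* Fix $v_j$ and $v_{\mathrm{pa}(j)\cap Z}$. By Steps 1 and 2, $\beta$ and $c$ depend on no other observed value.

Each confounder in $I\cup(B\setminus E(j))$ has a child before $m$ that lies outside $\{j\}\cup(\mathrm{pa}(j)\cap Z)$. The posteriors of the confounders in $O$ depend only on $v_j$. So (6) and (P1) give
$$\beta(v_j,u_I)=\sum_{u_O}c(u_B)\prod_{e\in O}\pi_e(u_e\mid v_j)\tag{7}$$
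for all $v_j$ and all values of the confounders outside $O$.

The left side does not involve $u_{B\setminus E(j)}$. Apply (P1) to the confounders in $O\cap B$, with $k(e)=j$. It follows that $c$ does not involve $u_{B\setminus E(j)}$ either. Thus $g=c$ is admissible in (4). Multiplying (7) by $\bar p_j$ gives $\alpha=\alpha_g$. Finally, (R2) shows that $\alpha$ determines each $c_w$, so $c_w=\mathbf 1_wg$. ■

*Proof of Thm. 1.* Each of (R1)–(R3) says that a polynomial matrix has the largest rank it can have. For (R3), this uses the constant dimension of the solutions (4). By Lem. 2 and Fact 1, almost every $\theta\in\Theta$ is regular. Lem. 1 then proves the first claim.

Implement Alg. 1 by Gaussian elimination. It makes finitely many zero tests, each on a polynomial in $P$. Such a polynomial either vanishes on all of $\Theta$ or is nonzero almost everywhere. So almost all $\theta$ follow one computation path. This path depends only on $G$ and on which polynomials in $P$ vanish on $\Theta$.

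Along it, the output is $\varphi(P)/\psi(P)$ for polynomials $\varphi,\psi$ with $\psi(P_\theta)\ne0$ almost everywhere. The polynomial identity
$$\psi(P_\theta)F_\theta=\varphi(P_\theta)\tag{8}$$
holds almost everywhere, hence on all of $\Theta$. If $\psi(P_\theta)\neq0$ and $P_{\theta'}=P_\theta$, then (8) gives $F_{\theta'}=F_\theta$. ■

### A.2 Proof of Theorem 2

Here every $e\in\mathcal E$ is a pair. Give vertex $i$ the space $H_i=\bigotimes_{e\in E(i)}\mathbb R^{K_e}$. Let $\Gamma=\bigotimes_e\Gamma_e\in\bigotimes_iH_i$, where $\Gamma_e\in\mathbb R^{K_e}\otimes\mathbb R^{K_e}$ is the identity matrix joining the two endpoints of $e$.

The next lemma is a form of the fundamental theorem of injective tensor networks (Molnár et al. 2018). We include a proof for completeness.

**Lemma 3.** *Let $h_i\in GL(H_i)$ satisfy $(\bigotimes_ih_i)\Gamma=\Gamma$. Then each $h_i$ is a scalar multiple of some $\bigotimes_{e\in E(i)}g_{e,i}$, and $g_{e,j}\propto g_{e,i}^{-\top}$ for $e=\{i,j\}$.*

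*Proof.* The map $M\mapsto M\Gamma$ is injective on $\operatorname{End}(H_i)$. Its image is the tensor product of the full spaces $\mathbb R^{K_e}\otimes\mathbb R^{K_e}$ for $e\ni i$ and the lines $\mathbb R\Gamma_e$ for $e\not\ni i$. Hence, for $e=\{i,j\}$,
$$\{M\in\operatorname{End}(H_i):M\Gamma\in\operatorname{End}(H_j)\Gamma\}=\operatorname{End}(\mathbb R^{K_e})\otimes \mathrm{Id}.$$
If $M\Gamma=N\Gamma$ with $N\in\operatorname{End}(H_j)$, then $h_iMh_i^{-1}\Gamma=h_jNh_j^{-1}\Gamma$. So conjugation by $h_i$ is an automorphism of this matrix algebra. It is therefore conjugation by some $g_{e,i}$.

These algebras generate $\operatorname{End}(H_i)$, so $h_i\propto\bigotimes_eg_{e,i}$. Invariance of $\Gamma$ then forces $g_{e,i}g_{e,j}^\top\propto \mathrm{Id}$. ■

*Proof of (a).* Fix a topological order. Let $E^+(i)$ and $E^-(i)$ be the confounders that join $i$ to a later and to an earlier vertex, respectively.

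For $t\in\prod_iT_i$, let $Q_i$ be the matrix with rows $v_i\in\tau_i^{-1}(t_i)$, columns $u_{E(i)}$, and entries
$$p_i(v_i\mid t_{\mathrm{pa}(i)},u_{E(i)})\prod_{e\in E^+(i)}\gamma_e(u_e).$$
It depends only on $t_{\mathrm{fa}(i)}$. The restriction of $P_\theta$ to $\tau^{-1}(t)$ is $(\bigotimes_iQ_i)\Gamma$. By the bound on class sizes and Fact 1, for almost every $\theta$ all the $Q_i$ have independent columns. Fix such a $\theta$, and let $\theta'\in\Theta^s(S)$ have the same observational distribution.

Flatten the restricted tensor along $v_i$. Its column space equals $\operatorname{im}Q_i$ and is contained in $\operatorname{im}Q_i'$. Both matrices have $K(i)$ columns, so $Q_i'=Q_ih_i$ for an invertible $h_i$ that depends only on $t_{\mathrm{fa}(i)}$. Injectivity of the $Q_i$ gives $(\bigotimes_i h_i)\Gamma=\Gamma$.

By Lem. 3, the factor attached to $e=\{j,i\}$ is determined up to scale by $h_i$, and also by $h_j$. It can therefore be chosen as a function $g_e$ of $t_{\mathrm{fa}(i)\cap\mathrm{fa}(j)}$. We obtain
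$$Q_i'=\lambda_i\,Q_i\Big(\bigotimes_{e\in E^-(i)}g_e\otimes\bigotimes_{e\in E^+(i)}g_e^{-\top}\Big),\qquad\prod_i\lambda_i=1,\tag{9}$$
with each scalar $\lambda_i$ a function of $t_{\mathrm{fa}(i)}$.

We claim that, after rescaling, $\lambda_i=1$ and $\mathbf 1^\top g_e=\mathbf 1^\top$ for all $e\in E^-(i)$. Suppose this holds for all vertices after $i$. Then $g_e^{-\top}\mathbf 1=\mathbf 1$ for $e\in E^+(i)$. Also, $\lambda_i=\prod_{j<i}\lambda_j^{-1}$ and the $g_e$ with $e\in E^-(i)$ do not depend on $t_i$.

Sum (9) over the columns $u_{E^+(i)}$ and over all $v_i\in D_i$. Both kernels are normalized, so
$$\bigotimes_{e\in E^-(i)}\mathbf 1^\top=\lambda_i\bigotimes_{e\in E^-(i)}\mathbf 1^\top g_e.$$
Thus $\mathbf 1^\top g_e=\mu_e\mathbf 1^\top$ with $\lambda_i\prod_e\mu_e=1$. Divide $g_e$ by $\mu_e$, and compensate in the scalars at both endpoints of $e$. This preserves the form (9) and proves the claim for $i$.

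Next let $e=\{j,i\}$ with $j<i$ and $j\notin\mathrm{pa}(i)$. Then $g_e$ does not depend on $t_j$. Sum (9) at vertex $j$ over $u_{E^+(j)\setminus\{e\}}$ and over all $v_j$. This gives
$$\gamma_e'=g_e^{-1}\gamma_e.\tag{10}$$

All parents of $\mathbf A$ lie in $\mathbf A\cup\mathbf X$. Take $t$ agreeing with $\tau(v_{\mathbf A})$ and $\tau(\mathbf x)$. Then $P(v_{\mathbf A}\mid do(\mathbf x))$ is the contraction of the matrices $Q_i$, $i\in\mathbf A$, along their confounders. There are three kinds of confounder.

- If both endpoints lie in $\mathbf A$, the factors $g_e$ and $g_e^{-\top}$ cancel.
- If only the earlier endpoint lies in $\mathbf A$, its index is contracted with $\mathbf 1$, and $g_e^{-\top}\mathbf 1=\mathbf 1$.
- If only the later endpoint $i$ lies in $\mathbf A$, its index is contracted with $\gamma_e$, or with $\gamma_e'$ for $\theta'$. The other endpoint is not a parent of $i$, since it would then lie in $\mathbf X$ and form an excluded bow. So (10) gives $g_e\gamma_e'=\gamma_e$.

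The contraction is therefore the same for $\theta$ and $\theta'$. Since $\mathbf Y\subseteq\mathbf A$, this proves (a). ■

*Proof of (b).* Let $e=\{i,k\}$, and assume all entries of $\theta$ are positive, as they are almost everywhere. Let $\bar p_i$ be $p_i$ averaged over $u_e$. Consider the equations
$$\sum_{t\in T_i}\varepsilon_t\sum_{v_i\in\tau_i^{-1}(t)}\bar p_i(v_i\mid v_{\mathrm{pa}(i)},u_{E(i)\setminus\{e\}})=0$$
for all values of the conditioning variables. By the AIC and the hypothesis on $|T_i|$, there are fewer distinct equations than unknowns. So there is an arbitrarily small solution $\varepsilon\ne0$.

Let $\delta=(1,-1,0,\dots,0)\in\mathbb R^{K_e}$. Suppressing the other arguments, set
$$p_i'(u_e)=p_i(u_e)+\varepsilon_{\tau_i(v_i)}\frac{\delta(u_e)}{\gamma_e(u_e)}\,\bar p_i,\qquad p_k'(u_e)=p_k(u_e)-\varepsilon_{\tau_i(v_i)}\sum_{u}\delta(u)p_k(u).$$
These are positive, normalized kernels, and they satisfy the same version of the AIC as $\theta$. Expanding and using $\sum_u\delta(u)=0$ gives
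$$\sum_{u_e}\gamma_e\,p_i'\,p_k'=\sum_{u_e}\gamma_e\,p_i\,p_k.$$
So the observational distribution is unchanged.

Under $do(\mathbf x)$ the kernel $p_i$ is removed. The probability of $\tau(\mathbf Y)=t$ then changes by $-\varepsilon_{\tau_i(x_i)}$ times
$$P(t\mid do(\mathbf x),U_e=1)-P(t\mid do(\mathbf x),U_e=2).$$
This difference is a polynomial in $\theta$. For a suitable $t$, it is nonzero at the following point of $\Theta^s(S)$. The class of $V_k$ records whether $U_e=1$, and the classes along a directed path from $k$ to $\mathbf Y$ avoiding $\mathbf X$ copy this bit.

By Fact 1, for almost every $\theta$ the difference is nonzero for all $\mathbf x$. Choose $\mathbf x$ with $\varepsilon_{\tau_i(x_i)}\neq0$. ■

### A.3 Proofs of Theorem 3 and Corollary 2

The main step is to show that the polynomial identities satisfied by $P$ determine the structure.

**Lemma 4.** *Let $S,S'$ be rich and bow-free with $\mathcal V(S)=\mathcal V(S')$. Then items 1–3 of Thm. 3 hold.*

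*Proof.* The two families satisfy the same polynomial identities in $P$. By considering minors, any matrix of marginal probabilities has the same maximal rank in both.

We will exhibit parameters at which an identity fails. In these witnesses the confounders are uniform, and kernels that are not mentioned ignore their inputs. A variable *encodes* a quantity if it always stays in one class and takes a distinct value for each value of that quantity. Such a kernel satisfies the AIC. By richness, any quantity with at most $\kappa$ values can be encoded, and $K(i)+1\le\kappa$ for all $i$.

*Step 1: $G$ and $G'$ have the same skeleton and the same v-structures.* Let $d=\min_i|D_i|$. Richness gives $K(k)<d/2$ for all $k$.

Let $i,k$ be nonadjacent in $G$, with $i$ before $k$ in a topological order of $G$, and put $J=\mathrm{pa}_G(k)$. On $\Theta(S)$,
$$P(v_i,v_k,v_J)=\sum_{u_{E(k)}}p_k(v_k\mid v_J,u_{E(k)})\,P(v_i,v_J,u_{E(k)}).$$
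So for every $v_J$, this matrix in $(v_i,v_k)$ has rank less than $d/2$. The same must hold on $\Theta(S')$.

Suppose $i,k$ were adjacent in $G'$, say $i\to k$; the other direction is symmetric. The distributions on $D_k$ that give equal mass to all classes of $\tau_k'$ span a space of dimension $|D_k|-|T_k'|+1>d/2$. Take $V_i$ uniform, and choose the distributions $p_k(\cdot\mid v_i)$ among these with as many independent as possible. The AIC holds, and the rank exceeds $d/2$, a contradiction. By symmetry, the skeletons agree.

Suppose next that $i\to c\leftarrow k$ is a v-structure of $G'$ but not of $G$. Then $c\in J$, since otherwise $k\to c\to i$ in $G$, against the order. In $S'$, take $V_i,V_k$ uniform. Let $V_c$ encode whether $(v_i,v_k)$ belongs to a fixed matching of size $d$. Some slice then has rank $d$, a contradiction. By symmetry, the v-structures agree.

*Step 2: $G=G'$.* Suppose not. Then the directed graph $G\cup G'$ has a strongly connected component $C$ with $|C|\ge2$.

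By Step 1, $G$ and $G'$ are Markov equivalent. The essential graph of their class has no partially directed cycle (Andersson et al. 1997, Thm. 4.1), and every edge of a v-structure is directed in it. Hence no edge inside $C$ belongs to a v-structure. This has three consequences.

(i) All vertices of $C$ have the same set $W$ of parents outside $C$, in both graphs. Indeed, edges between $C$ and its complement have the same direction in both graphs. Suppose $b\to x\leftarrow x'$ in one of them, with $b\notin C$ and $x,x'\in C$. Then $b$ is adjacent to $x'$. The edge is $b\to x'$, since otherwise $b\in C$. Strong connectivity spreads this to all of $C$.

(ii) Let $r$ be a source of $G[C]$. Every chordless path in $C$ starting at $r$ is directed away from $r$ in $G$. So $r$ is the only source. The same holds for the source $r'$ of $G'[C]$, and $r\neq r'$ by strong connectivity. A shortest path between them in $C$ therefore runs $r\to c\to\dots\to r'$ in $G$, and in the opposite direction in $G'$. Possibly $c=r'$.

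(iii) Let $N$ be the set of $G$-ancestors of $c$ in $C\setminus\{r\}$, including $c$. Every $x\in N$ is a child of $r$ in $G$. Indeed, if $r\to y\leftarrow x$ inside $C$, then $x$ is adjacent to the source $r$. Now work backwards from $c$.

Let $L$ be the set of vertices outside $C$ that have a directed path to $C$ in $G\cup G'$. It contains $W$ and is closed under taking parents in both graphs.

For $x\in C$, let $\rho(x)$ be the maximal rank, over parameters and values $v_W$, of the matrix $P(v_x,v_{L\setminus W},v_W)$ with rows $v_x$ and columns $v_{L\setminus W}$. It is the same for $S$ and $S'$. Let $R$ be the product of $K_e$ over the confounders of $r$ in $S$ that meet $L$. Define $R'$ in the same way from $S'$ and $r'$.

Conditioning on those confounders shows that $\rho(r)\le R$. We also have $\rho(r')\ge R$, by the following witness in $S$.

- The vertices of $W$ are constant.
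- Each vertex of $L\setminus W$ encodes all its confounders.
- The vertex $r$ encodes its confounders that meet $L$.
- The vertices along a directed path from $r$ to $r'$ pass this code on.

By bow-freeness, no confounder of $r$ meets $W$. So $V_{r'}$ is a function of $V_{L\setminus W}$ taking $R$ values, and the rank is $R$.

The symmetric bounds are $\rho(r')\le R'\le\rho(r)$. Together with $\rho(r)\le R$, they give $\rho(r')\le R$.

Suppose some $x\in N$ had a confounder $e$ in $S$ that meets $L$. By bow-freeness, (i) and (iii), $e$ avoids $W\cup\{r\}$. Route the path through $x$, and let $x$ output a new symbol when $U_e=1$ and pass the code on otherwise. Then $V_{r'}$ is a function of $V_{L\setminus W}$ taking $R+1$ values. This contradicts $\rho(r')\le R$.

Thus, in $S$, the set $N$ shares no confounder with $L\cup\{r\}$. The set $L\cup\{r\}$ is closed under taking $G$-parents, and the parents of $N$ lie in $N\cup\{r\}\cup W$. It follows that
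$$P(v_N\mid v_r,v_W)=\sum_u\gamma(u)\prod_{x\in N}p_x(v_x\mid v_{\mathrm{pa}(x)},u_{E(x)}).$$
Sum within classes in reverse topological order. By the AIC, the conditional law of $\tau_c(V_c)$ depends on $v_r$ only through $\tau_r(v_r)$.

Let $a\ne a'$ lie in one class of $\tau_r$, and let $T$ be a class of $\tau_c$. On $\Theta(S)$ we then have the identity
$$P(V_c\in T,a,v_W)\,P(a',v_W)=P(V_c\in T,a',v_W)\,P(a,v_W).\tag{11}$$

This identity fails on $\Theta(S')$, where $c\to r$. Let $V_c$ be uniform on two values $y\in T$ and $y'\notin T$. Let $V_r$ be uniform unless $V_c=y'$. When $V_c=y'$, move the mass of $a$ to another element of its $\tau_r'$-class. The AIC for $\tau'$ holds, but $P(V_c\in T\mid a)=1$ and $P(V_c\in T\mid a')\le\frac12$. Since $V_W$ is independent of $(V_c,V_r)$ here, this violates (11). Hence $G=G'$.

*Step 3: the families satisfy the same identities in $F$.* We now have $G=G'$ and $\mathcal V(S)=\mathcal V(S')$. So Alg. 1 follows the same generic path in both families, and (8) holds in both with the same $\varphi$ and $\psi$. Substituting $F=\varphi/\psi$ and clearing denominators proves the claim.

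*Step 4: the abstractions agree.* Let $i\to k$ be an edge. The $v_k$-marginal of $F(\cdot;s)$ is a kernel $\tilde p(v_k\mid s_{\mathrm{pa}(k)})$. On $\Theta(S)$, it ranges over all kernels whose $\tau_k$-class masses depend on the parents only through $\tau$.

Let $a\neq a'$ lie in one class of $\tau_i'$, and let $T'$ be a class of $\tau_k'$. On $\Theta(S')$, the mass $\tilde p(T'\mid s_{\mathrm{pa}(k)})$ is the same for $s_i=a$ and $s_i=a'$. By Step 3, this also holds on $\Theta(S)$.

If $\tau_i(a)\neq\tau_i(a')$, some admissible kernel puts all its mass inside $T'$ at $a$ and outside $T'$ at $a'$. The same is true if $T'$ splits a class of $\tau_k$. Neither is possible. So $\tau_i'$ refines $\tau_i$, and $\tau_k$ refines $\tau_k'$. By symmetry, the partitions coincide at both endpoints.

*Step 5: the confounders agree.* Fix $s$, a vertex $i$, and a set $J\not\ni i$. The marginal matrix $F(v_i,v_J;s)$ has maximal rank
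$$\prod\{K_e:\ i\in e,\ e\cap J\ne\emptyset\}.$$
The upper bound follows by conditioning on these confounders. It is attained when every variable encodes its own confounders.

By Step 3, these products are the same for $S$ and $S'$. Taking ratios of them gives $\prod\{K_e:i\in e\subseteq J\cup\{i\}\}$ for every $J$. Möbius inversion then recovers each $K_e$, with the convention $K_e=1$ for $e\notin\mathcal E$. ■

*Proof of Thm. 3.* Fix a topological order for each DAG. Let $\mathcal N(S)$ consist of the $\theta\in\Theta(S)$ for which at least one of the following holds:

- Alg. 1 does not return $F_\theta$;
- $P_\theta\in\mathcal V(S')$ for some rich bow-free $S'$ with $\mathcal V(S)\not\subseteq\mathcal V(S')$.

The first set is null by Thm. 1. For the second, each such $S'$ satisfies a polynomial identity that fails somewhere on $\Theta(S)$, hence almost everywhere. There are finitely many $S'$, so this set is null too.

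If $\theta,\theta'$ are as in the theorem, then $\mathcal V(S)\subseteq\mathcal V(S')$ and $\mathcal V(S')\subseteq\mathcal V(S)$. Lem. 4 gives items 1–3. Alg. 1 receives the same input in both cases, which gives item 4. ■

*Proof of Cor. 2.* Let $\theta\notin\mathcal N(S)$ satisfy $\psi(P_\theta)\ne0$. Almost surely $\|\hat P-P_\theta\|=o(N^{-1/4})$, and the finitely many sets $\mathcal V(S')$ are closed. So, for all large $N$, the candidates are exactly the structures with $P_\theta\in\mathcal V(S')$.

All these sets contain $\mathcal V(S)$, and $S$ is itself a candidate. The selected structure therefore has $\mathcal V(S')=\mathcal V(S)$, and Lem. 4 applies. The function $\varphi/\psi$ is smooth at $P_\theta$, so the delta method gives the rate. ■

## B Background on Abstractions and Hidden Confounding

**Learning abstractions.** Chalupka et al. (2015) learn the classes of one cause of one target from observational data and a few experiments. Xia and Bareinboim (2025) relax the AIC while still assuming a diagram. Massidda et al. (2024) learn abstractions of linear non-Gaussian models, and Saulus et al. (2026) obtain abstractions from low-rank causal discovery. The bottleneck models of Bing et al. (2026) are close to our strong AIC and take the graph as known. Cai et al. (2018) orient a single unconfounded edge using a compact hidden representation of the cause. That idea underlies the end of Step 2 in Lem. 4.

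**Bow-free diagrams.** Brito and Pearl (2002) proved that linear bow-free models are identifiable almost everywhere. Wang and Drton (2023) showed that the graph is also identifiable when the errors are non-Gaussian. Our results replace linearity by a comparison of cardinalities.

**Finite hidden variables.** Proxy methods identify effects when specific variables measure the confounder (Kuroki and Pearl 2014; Miao et al. 2018; Saha et al. 2026). Allman et al. (2015) analyze small networks with one hidden variable and ask for general graphical rules. Gordon et al. (2023) handle one global confounder in a known sparse graph. Mazaheri et al. (2026) recover such a graph up to Markov equivalence using rank tests, which we adapt in Step 1 of Lem. 4.

These works concern a single confounder. Here there may be any number, and they may overlap. A confounder with two children is in general not identifiable even up to relabeling, which is why Alg. 1 recovers spaces of functions instead of the confounders' values. Establishing a generic rank condition at one convenient parameter is a standard device (Allman et al. 2009).
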